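\documentclass[10pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}

\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\dd}{\mathrm d}
\newcommand{\PP}{\mathrm P}
\newcommand{\cH}{\mathcal H}
\newcommand{\cK}{\mathcal K}
\newcommand{\cS}{\mathcal S}
\newcommand{\cO}{\mathcal O}
\newcommand{\cB}{\mathcal B}
\newcommand{\cM}{\mathcal M}
\newcommand{\cV}{\mathcal V}
\newcommand{\fm}{\mathfrak m}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\supp}{\operatorname{supp}}

\title{\bfseries Ergodic Weights for Transversal Passivity:\\ A Sharp Criterion for Local Port Convergence}
\author{Claude}
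\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Yue and Zelazo proved that the ports of two transversally passive systems in feedback approach their target manifolds if the state is confined to a compact set and the sum of the storages has a dissipation margin. We weaken these requirements for finite networks with smooth static interconnections, near a compact invariant manifold of feasible states on which the storages, assumed $C^2$, vanish. Each ergodic measure of the motion on this manifold may have its own storage weights, and the weighted quadratic dissipation need only be semidefinite on the support of that measure. Local exponential convergence to the manifold is then equivalent to a detectability condition, and confinement follows. For output-strict subsystems we prove a converse: up to an arbitrarily small increase of the indices, positive weights of this kind exist exactly when the ports converge locally in every detectable network of this class with the given motion. For negative-adjoint feedback this yields an exact strictness threshold. For oscillators with circular targets, the threshold can be zero although every constant weighting requires a strictness that grows without bound with the channel gain.
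\end{abstract}

\section{Introduction}

We study networks whose inputs and outputs should approach prescribed manifolds while remaining free to move along them. Transversal passivity, introduced by Yue and Zelazo~\cite{YZ}, addresses this objective by forming the supply rate from the normal displacements of the ports. These supplies need not cancel in a power-conserving loop, so the classical passivity theorem is not available.

The convergence results of~\cite{YZ} use the sum of two storages. Theorem~2 there gives port convergence under compact confinement and a dissipation margin. Theorem~3, its criterion for general residual supplies, obtains the margin from a quadratic form that must be positive definite at every point of a compact feasible manifold. It gives an exponential rate when that manifold is a single equilibrium and the storage has quadratic upper and lower bounds. Directions of the state that are invisible at the ports rule out this margin~\cite[Proposition~7]{YZ}. The subsequent application to formation control~\cite{YZ2} also uses the unweighted sum and a margin.

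Several established methods are related to ours. Constant storage weights go back to Moylan and Hill~\cite{MH}, and Ito~\cite{Ito} lets the weights depend on the storage values. Detectability compensates for semidefinite dissipation in linear time-varying systems~\cite{And} and in set stabilization~\cite{EM}. Transverse stability is related to linearization in~\cite{AJP} and to ergodic growth rates in~\cite{ABS,Sch,SS}. Permanence theory uses separate weights on separate Morse sets~\cite{GH}. Converse results for quadratic supplies include the lossless S-procedure~\cite{MT} and converse theorems for passivity and integral quadratic constraints~\cite{KS,KK}. We borrow the reduction to ergodic measures from~\cite{Sch,SS} and the idea of realizing a convex combination of supplies by time sharing from~\cite{MT}.

The difficulty particular to manifold targets is that the appropriate weights vary along the targets. Making the weights functions of position adds terms $\dot\lambda_iV_i$ to the energy balance, and the passivity inequalities do not control them. The difficulty is real: a storage can be charged at one position and discharged at another, with a net gain for all subsystems. We show that, near an invariant manifold where the storages vanish, this exchange matters precisely among positions in the support of a single ergodic measure.

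There are three contributions. (i) Near an invariant manifold of feasible states, we assume that each ergodic measure admits weights for which the storage is minimal on the manifold, grows at most quadratically, and has a semidefinite net form on the support. We prove that local exponential convergence is then equivalent to detectability (Theorem~\ref{thm:main}). Confinement follows when the manifold is compact or consists of equilibria. The theorem covers any finite number of subsystems and any smooth well-posed static interconnection, and its hypotheses are weaker than those of~\cite[Theorem~3(iii)]{YZ}. (ii) For output-strict subsystems and a prescribed smooth motion on a compact manifold, we show that positive weights are necessary and sufficient for local port convergence of all detectable networks whose $C^2$ storages vanish on that motion, up to an arbitrarily small increase of the indices (Theorem~\ref{thm:exact}). (iii) For negative-adjoint feedback we compute the resulting threshold. For hypersurface targets matched by an invertible channel, it is zero whenever the motion along the targets comes to rest, however large the compatibility defects of~\cite{YZ} are.

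Section~\ref{sec:prelim} fixes the setting, and Section~\ref{sec:var} introduces transverse variations. Sections~\ref{sec:suff} and~\ref{sec:nec} treat sufficiency and necessity. Section~\ref{sec:case} contains the case study, and Section~\ref{sec:concl} concludes.

\subsubsection*{Notation}
Norms are Euclidean or induced, $\dd_xg[v]$ is the differential of $g$ at $x$ applied to $v$, and $\PP_E$ is the orthogonal projection onto $E$. Submanifolds are embedded and have no boundary; $T_p$ and $N_p$ denote tangent and normal spaces. Smooth means $C^\infty$. Vector inequalities, strict ones included, hold in every component. A \emph{weight} is a vector $\lambda\in\R^N_{\ge0}$.

\section{Preliminaries}\label{sec:prelim}
This section recalls transversal passivity and the facts from dynamics that we use.

\subsection{Transversally Passive Networks}
Consider systems
\[
\Sigma_i:\quad \dot x_i=f_i(x_i,u_i),\quad y_i=h_i(x_i,u_i),\qquad i=1,\dots,N,
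\]
on open state and input domains, with $u_i,y_i\in\R^{m_i}$, $f_i$ locally Lipschitz, and $h_i\in C^1$. Each port has a smooth target submanifold, $\cM_{u_i}$ or $\cM_{y_i}$, with a tubular neighborhood $\mathcal N_{u_i}$ or $\mathcal N_{y_i}$. There, the nearest-point projections $r_{u_i},r_{y_i}$ and the errors $e_{u_i}=\mathrm{id}-r_{u_i}$, $e_{y_i}=\mathrm{id}-r_{y_i}$ are smooth. At a target point, the differential of the error is the normal projection~\cite{LS}.

Following~\cite[Definition~1]{YZ}, $\Sigma_i$ is \emph{transversally passive} with indices $\varepsilon_i,\gamma_i\ge0$ if it has a $C^1$ storage $V_i\ge0$ with
\begin{equation}\label{eq:tp}
\dot V_i\le\sigma_i:=\langle e_{u_i},e_{y_i}\rangle-\varepsilon_i\|e_{y_i}\|^2-\gamma_i\|e_{u_i}\|^2
\end{equation}
whenever $u_i\in\mathcal N_{u_i}$ and $y_i\in\mathcal N_{y_i}$. We interconnect the systems by $u=\Phi(y)$, where $\Phi:\R^m\to\R^m$ is smooth and $m=\sum_im_i$. The case treated in~\cite{YZ} is the negative-adjoint loop
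\begin{equation}\label{eq:loop}
N=2,\qquad u_1=-\Gamma^\top y_2,\qquad u_2=\Gamma y_1 .
\end{equation}

\begin{assumption}[Network]\label{as:net}
Each $\Sigma_i$ satisfies~\eqref{eq:tp}. On an open set $\cO\subseteq\R^n$ of joint states, the port equations have a unique solution $y=h(x)$, the map $h$ is $C^1$, and all ports lie in their tubular neighborhoods.
\end{assumption}

This assumption holds throughout. The closed loop $\dot x=F(x)$ is locally Lipschitz, with local flow $\varphi_t$ on $\cO$. We regard the errors and supplies as functions of $x$, collect all port errors in $e(x)$, and put $V_\lambda:=\sum_i\lambda_iV_i$. The feasible outputs and states are
\[
\mathcal F:=\{y:\ y_i\in\cM_{y_i},\ \Phi_i(y)\in\cM_{u_i}\text{ for all }i\},\qquad \mathcal Z:=h^{-1}(\mathcal F)=e^{-1}(0).
\]
\emph{Port convergence} means $e(x(t))\to0$. As in~\cite{YZ}, a \emph{restriction} is a set $\cH\subseteq\cO$ that solutions cannot leave while they stay in $\cO$. The choice $\cH=\cO$ is always allowed.

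\subsection{Ergodic Measures and Chain Transitivity}
We use the following standard facts for a continuous semiflow on a compact metric space; see~\cite{Wal} for the versions for maps. Weak limits of empirical measures of orbit segments whose lengths tend to infinity are invariant. The invariant probability measures form a compact convex set whose extreme points are ergodic. For an ergodic measure, time averages of a continuous function converge to its integral almost everywhere and in $L^1$, and almost every forward orbit is a dense subset of the support. A continuous semiconjugacy maps ergodic measures to ergodic measures. An \emph{ergodic measure on} a compact set $\cK\subseteq\cO$ is an ergodic invariant probability measure of $\varphi_t$ supported in $\cK$.

A nonempty compact invariant set $\mathcal C$ is \emph{chain transitive} if, for all $p,p'\in\mathcal C$ and $\delta>0$, there are $p=p_0,\dots,p_l=p'$ in $\mathcal C$, with $l\ge1$, and times $t_j\in[1,2]$ such that $\|\varphi_{t_j}(p_j)-p_{j+1}\|<\delta$. The $\omega$-limit set of a solution that stays in a compact subset of $\cO$ is chain transitive~\cite{Ben}.

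\section{Transverse Variations}\label{sec:var}
This section describes the first-order behavior of solutions near an invariant feasible manifold. We use rescaled solutions, so that $F$ need not be differentiable.

\begin{assumption}[Invariant feasible manifold]\label{as:man}
The restriction $\cH$ is a $C^1$ submanifold, $\cS\subseteq\cH\cap\mathcal Z$ is a $C^2$ submanifold to which $F$ is tangent, and $\cK\subseteq\cS$ is nonempty and compact.
\end{assumption}

The manifold $\cS$ may be noncompact and may be smaller than $\cH\cap\mathcal Z$. Its nearest-point projection $r$ is $C^1$ near $\cK$~\cite{LS}. Put
\[
e_\cS(x):=x-r(x),\qquad \rho(x):=\|e_\cS(x)\|=\dist(x,\cS),\qquad E_p:=T_p\cH\cap N_p\cS .
\]
For $p\in\cS$, define the net quadratic forms
\begin{equation}\label{eq:q}
q_{i,p}(v):=\varepsilon_i\|\dd_pe_{y_i}[v]\|^2+\gamma_i\|\dd_pe_{u_i}[v]\|^2-\langle\dd_pe_{u_i}[v],\dd_pe_{y_i}[v]\rangle,
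\qquad q_{\lambda,p}:=\sum_i\lambda_iq_{i,p}.
\end{equation}
For~\eqref{eq:loop} and $\lambda=(1,1)$, $q_{\lambda,p}$ is the form $H_p$ of~\cite[Theorem~3]{YZ}.

\begin{lemma}[Bounded transverse growth]\label{lem:growth}
Under Assumption~\ref{as:man}, there are $L>0$ and an open neighborhood $U_0$ of $\cK$, with compact closure in $\cO$, on which
\[
\|e(x)\|\le L\rho(x),\qquad \|F(x)-F(r(x))\|\le L\rho(x),\qquad \|\dd_xe_\cS[F(x)]\|\le L\rho(x).
\]
\end{lemma}
\begin{proof}
Choose $U_0$ with compact closure in $\cO$ and in the domain of $r$. The first two bounds hold because $e$ and $F$ are Lipschitz on compact sets and $e\circ r=0$. The matrix $\PP_{T_p\cS}$ is $C^1$ in $p\in\cS$. Differentiating $\PP_{T_{r(x)}\cS}(x-r(x))=0$ gives $\dd_xr=\PP_{T_{r(x)}\cS}+O(\rho(x))$. Hence $\dd_xe_\cS[F(x)]=\PP_{N_{r(x)}\cS}F(r(x))+O(\rho(x))$, and the first term is zero by tangency.
\end{proof}

In particular, along a solution in $U_0$, either $\rho\equiv0$ or $\log\rho$ is $L$-Lipschitz in time.

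\begin{definition}[Transverse variation]\label{def:var}
Let $p:[0,\infty)\to\cK$ be a solution. A pair $\omega=(p,\xi)$ is a \emph{variation} if there are $x_k\in\cH\setminus\cS$ with $x_k\to p(0)$ such that
\[
e_\cS(\varphi_t(x_k))/\rho(x_k)\to\xi(t)
\]
uniformly on bounded intervals. We say that $(x_k)$ \emph{generates} $\omega$. The set of variations, with the topology of uniform convergence on bounded intervals, is denoted by $\cV$.
\end{definition}

If $F\in C^1$, expanding $\varphi_t$ about $r(x_k)$ gives $\xi(t)=\PP_{N_{p(t)}\cS}\,\dd_{p(0)}\varphi_t[\xi(0)]$. Variations are then normal components of solutions of the linearized closed loop.

\begin{lemma}[The space of variations]\label{lem:var}
Under Assumption~\ref{as:man}, the following hold.
\begin{enumerate}
\item[(i)] \emph{Existence:} if $x_k\in\cH\setminus\cS$ converges to a point whose forward orbit lies in $\cK$, then a subsequence generates a variation.
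\item[(ii)] \emph{Compactness:} every variation has $\|\xi(0)\|=1$, and $\log\|\xi\|$ is $L$-Lipschitz. The space $\cV$ is compact and metrizable, and it carries the continuous semiflow
\[
\Theta_s(p,\xi):=\bigl(p(s+\cdot),\ \xi(s+\cdot)/\|\xi(s)\|\bigr).
\]
\item[(iii)] \emph{Supplies:} if $(x_k)$ generates $(p,\xi)$, then $\xi(t)\in E_{p(t)}$, and $\sigma_i(\varphi_t(x_k))/\rho(x_k)^2\to-q_{i,p(t)}(\xi(t))$ pointwise and boundedly on bounded intervals.
\end{enumerate}
\end{lemma}
\begin{proof}
Fix $T>0$. For large $k$, $\varphi_t(x_k)$ lies in $U_0$ on $[0,T]$. By Lemma~\ref{lem:growth}, the rescaled displacements are then bounded by $\mathrm e^{LT}$ and are $L\mathrm e^{LT}$-Lipschitz. The Arzel\`a--Ascoli theorem gives (i). The bounds pass to the limit, which gives the first assertion of (ii) and relative compactness of $\cV$.

Let $(p^j,\xi^j)\in\cV$ converge to $(p,\xi)$. From a generating sequence of $(p^j,\xi^j)$, pick a point within $1/j$ of $p^j(0)$ whose rescaled displacement is within $1/j$ of $\xi^j$ on $[0,j]$. These points generate $(p,\xi)$, so $\cV$ is closed. If $(x_k)$ generates $\omega$, then $(\varphi_s(x_k))$ generates $\Theta_s\omega$. Continuity of $\Theta$ follows from its formula.

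For (iii), the distinct points $z_k:=\varphi_t(x_k)$ and $r(z_k)$ lie in $\cH$ and tend to $p(t)$. Their normalized differences therefore accumulate only in $T_{p(t)}\cH$, and they are normal to $\cS$ at $r(z_k)$. Thus $\xi(t)\in E_{p(t)}$. Finally, $e(z_k)=\dd_{p(t)}e[e_\cS(z_k)]+o(\rho(z_k))$ and $\|e(z_k)\|\le L\mathrm e^{Lt}\rho(x_k)$, and $\sigma_i$ is a quadratic form in $e$.
\end{proof}

Define the continuous growth function $\ell(\omega):=\log\|\xi(1)\|$. The next lemma is a form of the recurrence principle for real cocycles; compare~\cite{Atk}. We give a direct proof.

\begin{lemma}[Recurrence]\label{lem:rec}
Let $\fm$ be an ergodic measure of $\Theta$ with $\int\ell\,\dd\fm\ge0$, and let $g:\cV\to\R_{\ge0}$ be continuous. If $g(\Theta_t\omega)\|\xi(t)\|\to0$ for $\fm$-almost every $\omega=(p,\xi)$, then $g=0$ on $\supp\fm$.
\end{lemma}
\begin{proof}
Suppose that $\int g\,\dd\fm>0$. The Borel function $G(\omega):=\sup_{t\ge0}g(\Theta_t\omega)\|\xi(t)\|$ is almost everywhere finite by hypothesis, and almost everywhere positive by ergodicity. Almost everywhere, the sequence
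\begin{equation}\label{eq:tail}
G(\Theta_k\omega)\|\xi(k)\|=\sup_{t\ge k}g(\Theta_t\omega)\|\xi(t)\|,\qquad k=0,1,\dots,
\end{equation}
is nonincreasing and tends to zero. Thus $\psi:=\log G$ satisfies $\psi-\psi\circ\Theta_1\ge\ell\ge-L$.

Let $\psi_j$ be the truncation of $\psi$ to $[-j,j]$. Truncation is nondecreasing and $1$-Lipschitz, so $\psi_j-\psi_j\circ\Theta_1\ge-L$. This difference has integral zero by invariance. Fatou's lemma gives
\[
\int(\psi-\psi\circ\Theta_1)\,\dd\fm\le0\le\int\ell\,\dd\fm .
\]
Hence $\psi-\psi\circ\Theta_1=\ell$ almost everywhere. By invariance, the sequence~\eqref{eq:tail} is then almost everywhere a positive constant, a contradiction.
\end{proof}

\section{Port Convergence under Ergodic Weights}\label{sec:suff}
We now prove the convergence criterion and compare it with the results of~\cite{YZ}.

\subsection{Exponential Convergence and Confinement}
In the following theorem, the weights and constants attached to different measures need not be related in any way.

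\begin{theorem}[An ergodic net-dissipation criterion]\label{thm:main}
Let Assumptions~\ref{as:net} and~\ref{as:man} hold. Suppose that each ergodic measure $\mu$ on $\cK$ has a weight $\lambda=\lambda^\mu$ with the following properties.
\begin{enumerate}
\item[(a)] \emph{Storage:} there are constants $c_0,C$ such that $0\le V_\lambda(x)-c_0\le C\rho(x)^2$ for all $x\in\cH$ near $\supp\mu$.
\item[(b)] \emph{Sign:} $q_{\lambda,p}(v)\ge0$ for all $p\in\supp\mu$ and $v\in E_p$.
\end{enumerate}
Call a variation $(p,\xi)$ \emph{lossless} if, for some such $\mu$, the set $p([0,\infty))$ is a dense subset of $\supp\mu$ and $q_{\lambda^\mu,p(t)}(\xi(t))=0$ for all $t\ge0$. Then the following are equivalent.
\begin{enumerate}
\item[(i)] \emph{Detectability:} every lossless variation satisfies $\xi(t)\to0$.
\item[(ii)] \emph{Exponential convergence:} there are $M,\beta>0$ and an open neighborhood $U$ of $\cK$ such that
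\begin{equation}\label{eq:exp}
\rho(x(t))+\|e(x(t))\|\le M\mathrm e^{-\beta t}\rho(x(0))
\end{equation}
whenever $x(0)\in\cH$ and $x([0,t])\subseteq U$.
\end{enumerate}
If these statements hold and either $\cK=\cS$ or $F=0$ on $\cS$, then every solution starting in $\cH$ close enough to $\cK$ is forward complete, stays in a compact subset of $U$, and satisfies~\eqref{eq:exp} for all $t\ge0$. If $F=0$ on $\cS$, it converges to a point of $\cS$.
\end{theorem}

\begin{proof}
If (ii) holds, passing to the limit along a generating sequence gives $\|\xi(t)\|\le M\mathrm e^{-\beta t}$ for every variation. This proves (i). Now assume (i).

\emph{Step 1: every ergodic measure $\fm$ of $\Theta$ has $\int\ell\,\dd\fm<0$.} Suppose that $\int\ell\,\dd\fm\ge0$. The image $\mu$ of $\fm$ under $(p,\xi)\mapsto p(0)$ is an ergodic measure on $\cK$. Let $\lambda=\lambda^\mu$. For $\fm$-almost every $\omega=(p,\xi)$, the orbit of $p$ is a dense subset of $\supp\mu$. Fix such an $\omega$, a generating sequence $(x_k)$, and $T>0$. For large $k$, condition (a) applies at $x_k$ and at $\varphi_T(x_k)$, so~\eqref{eq:tp} gives
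\[
-\int_0^T\sum_i\lambda_i\sigma_i(\varphi_t(x_k))\,\dd t\le V_\lambda(x_k)-V_\lambda(\varphi_T(x_k))\le C\rho(x_k)^2 .
\]
Divide by $\rho(x_k)^2$ and use Lemma~\ref{lem:var}(iii). The limiting integrand is nonnegative by (b), and $T$ is arbitrary. Hence
\begin{equation}\label{eq:int}
\int_0^\infty q_{\lambda,p(t)}(\xi(t))\,\dd t\le C .
\end{equation}
Define a continuous $g\ge0$ on $\cV$ by $g(p,\xi)^2:=\int_0^1\max\{q_{\lambda,p(t)}(\xi(t)),0\}\,\dd t$. By~\eqref{eq:int}, almost everywhere,
\[
g(\Theta_t\omega)^2\|\xi(t)\|^2=\int_t^{t+1}q_{\lambda,p(s)}(\xi(s))\,\dd s\to0 .
\]
Lemma~\ref{lem:rec} gives $g=0$ on the forward invariant set $\supp\fm$. Thus almost every variation is lossless, and tends to zero by (i). Lemma~\ref{lem:rec} applied to the constant function $1$ now gives a contradiction.

\emph{Step 2: there is an integer $T\ge1$ with $\|\xi(T)\|\le\frac14$ on $\cV$.} Otherwise, for each $T$ choose $\omega_T=(p_T,\xi_T)$ with $\|\xi_T(T)\|>\frac14$. Since $\log\|\xi_T\|$ is $L$-Lipschitz and vanishes at $0$,
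\[
\int_0^T\ell(\Theta_s\omega_T)\,\dd s=\int_T^{T+1}\log\|\xi_T(s)\|\,\dd s-\int_0^1\log\|\xi_T(s)\|\,\dd s\ge-\log4-L .
\]
A weak limit of the empirical measures of these segments is invariant and gives $\ell$ a nonnegative integral. The maximum of this integral over invariant measures is attained at an extreme point, which contradicts Step~1.

\emph{Step 3: the nonlinear estimate.} We claim that there is an integer $T'\ge T$ such that $U:=\{x:\dist(x,\cK)<1/T'\}$ lies in $U_0$ and
\begin{equation}\label{eq:half}
x\in\cH,\quad\varphi_{[0,T']}(x)\subseteq U\quad\Longrightarrow\quad\rho(\varphi_T(x))\le\tfrac12\rho(x).
\end{equation}
If not, for all large $k$ there is $x_k\in\cH$ whose solution stays within $1/k$ of $\cK$ on $[0,k]$ and satisfies $\rho(\varphi_T(x_k))>\frac12\rho(x_k)$. Lemma~\ref{lem:growth} implies $x_k\notin\cS$. A subsequence converges to a point whose forward orbit lies in $\cK$. By Lemma~\ref{lem:var}(i), a further subsequence generates a variation with $\|\xi(T)\|\ge\frac12$, contrary to Step~2.

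Now let $x(0)\in\cH$ and $x([0,t])\subseteq U$. Apply~\eqref{eq:half} at the times $0,T,2T,\dots$ as long as at least $T'$ time units remain, and apply Lemma~\ref{lem:growth} on the remainder. This gives
\[
\rho(x(t))\le\mathrm e^{LT'}\,2^{-(t-T')/T}\rho(x(0)).
\]
Since $\|e\|\le L\rho$, statement (ii) follows.

\emph{Step 4: confinement.} We may assume $U\subseteq U_0$. If $\cK=\cS$, then $\rho=\dist(\cdot,\cK)$, so $\dist(x(t),\cK)\le M\dist(x(0),\cK)$ until the solution leaves $U$. If $F=0$ on $\cS$, then $\|F\|\le L\rho$, so the path traced before leaving $U$ has length at most $(LM/\beta)\dist(x(0),\cK)$. In either case, a solution starting close enough to $\cK$ stays in a compact subset of $U$ and exists for all time. In the second case it has finite length, and its limit satisfies $\rho=0$.
\end{proof}

\subsection{Connections to the Margin Criteria}
Condition (a) holds for every weight if the storages are $C^2$ and vanish on $\cS$, because their gradients then vanish there too. Condition (i) is vacuous if each $q_{\lambda^\mu,p}$ is positive definite on $E_p$ at just one point $p\in\supp\mu$. Indeed, definiteness persists near that point, and a dense orbit enters every such neighborhood.

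The hypotheses of~\cite[Theorem~3(iii)]{YZ} therefore imply (a), (b), and (i), with $\cK=\cS=\{p\}$ and $\lambda=(1,1)$. The quadratic lower bound on the storage assumed there is unnecessary, although our constants $M,\beta$ are not explicit.

Next, suppose that the positivity condition of~\cite[Theorem~3]{YZ} holds on a compact manifold $\cK$ of any dimension, and that $V_1+V_2$ is $C^2$ and vanishes on $\cK$. The margin in part (i) of that theorem forces solutions from $\cK$ to stay in $\cK$, since the storage cannot become negative. Theorem~\ref{thm:main} then removes the confinement hypothesis from part (ii) and makes its convergence exponential.

\begin{remark}[Additional dissipation]
Suppose that $\dot V_\lambda\le\sum_i\lambda_i\sigma_i-W$ on $\cH$ near $\supp\mu$, where $W\ge0$ is $C^2$ and vanishes on $\cS$. Then $W(\varphi_t(x_k))/\rho(x_k)^2\to\frac12\xi(t)^\top\nabla^2W(p(t))\xi(t)$ in Step~1. The theorem thus remains valid with this form added to $q_{\lambda,p}$.
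\end{remark}

When (a) or the invariance of $\cS$ is unavailable, one can still use a separate weight on each chain transitive set. The following is a routine consequence of the theory of limit sets and Barbalat's lemma, included to complete the comparison.

\begin{proposition}[Arbitrary storages]\label{prop:chain}
Let $\cH$ be any restriction and let $\mathcal A\subseteq\cO$ be compact. Suppose that each chain transitive set in $\mathcal A$ has an open neighborhood $U$, a weight $\lambda$, and a continuous positive definite function $W$ with $\dot V_\lambda\le-W(\|e\|)$ on $U\cap\cH$. Then every solution in $\cH$ that stays in a sufficiently small neighborhood of $\mathcal A$ satisfies $e(x(t))\to0$ and $\dist(h(x(t)),\mathcal F)\to0$.
\end{proposition}
\begin{proof}
Suppose that, for all large $k$, a solution $x^k$ in $\cH$ stays within $1/k$ of $\mathcal A$ and its ports do not converge. A subsequence of the limit sets $\Omega_k$ converges in Hausdorff distance to a set $\mathcal C\subseteq\mathcal A$. Invariance and chain transitivity pass to $\mathcal C$ by uniform continuity of the flow on bounded time intervals. For large $k$ in this subsequence, $\Omega_k$ lies in the neighborhood $U$ of $\mathcal C$, and so does a tail of $x^k$. Hence $W(\|e(x^k(t))\|)$ is integrable. It is also uniformly continuous, so it tends to zero, a contradiction. The second limit follows because the limit set of a confined solution with $e\to0$ lies in $\mathcal Z$.
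\end{proof}

Theorem~2 of~\cite{YZ} is the case in which $\cH$ is the confinement set, $\mathcal A$ is its closure, $\lambda=(1,1)$, and $W$ is quadratic.

\section{Necessity of Ergodic Weights}\label{sec:nec}
This section fixes the targets, the interconnection, and the motion along the targets, and asks which indices guarantee convergence. Except in Remark~\ref{rem:gamma}, we take $\gamma_i=0$. This is the relevant case for systems without feedthrough; see~\cite[Corollary~1]{YZ}.

\subsection{Target Motions and Their Realizations}
A \emph{target motion} $(\cB,X,\bar y)$ consists of a compact smooth submanifold $\cB$ of a Euclidean space, a smooth vector field $X$ on $\cB$ with flow $\vartheta_t$, and a smooth map $\bar y:\cB\to\R^m$ with values in $\mathcal F$.

\begin{definition}[Realization]\label{def:real}
A \emph{realization} of $(\cB,X,\bar y)$ with indices $\varepsilon\in\R^N_{\ge0}$ is a network with these indices, together with sets $\cH$ and $\cK=\cS$ satisfying Assumption~\ref{as:man}, such that:
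\begin{enumerate}
\item[(i)] \emph{Motion:} a continuous surjection $\pi:\cK\to\cB$ satisfies $\pi\circ\varphi_t=\vartheta_t\circ\pi$ and $h=\bar y\circ\pi$ on $\cK$;
\item[(ii)] \emph{Storages:} every $V_i$ is $C^2$ and vanishes on $\cK$;
\item[(iii)] \emph{Output detectability:} a variation with $\dd_{p(t)}e_{y_i}[\xi(t)]=0$ for all $i$ and $t$ satisfies $\xi(t)\to0$.
\end{enumerate}
\end{definition}

For $\theta\in\cB$, let $\PP_{y_i}$ and $\PP_{u_i}$ be the normal projections of the targets at $\bar y_i(\theta)$ and $\Phi_i(\bar y(\theta))$. The quadratic part of the supply in an output direction $\eta\in\R^m$ is
\begin{equation}\label{eq:S}
S_i^\varepsilon(\theta,\eta):=\langle\PP_{u_i}\dd_{\bar y(\theta)}\Phi_i[\eta],\PP_{y_i}\eta_i\rangle-\varepsilon_i\|\PP_{y_i}\eta_i\|^2 .
\end{equation}
It does not involve the subsystem dynamics. In every realization, the chain rule gives
\begin{equation}\label{eq:qS}
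q_{i,p}(v)=-S_i^\varepsilon(\pi(p),\dd_ph[v]).
\end{equation}

\subsection{An Alternative for the Supplies}
Let $\mathcal T\subseteq\cB$ be nonempty and compact. For $J\subseteq\{1,\dots,N\}$, put
\[
\mathcal E_J:=\{(\theta,\eta)\in\mathcal T\times\R^m:\ \PP_{y_i}\eta_i=0\text{ for }i\notin J\}.
\]
A \emph{charging family} over $\mathcal T$ for the indices $\varepsilon$ is a nonempty set $J$ with finitely many pairs $(\theta_l,\eta^l)\in\mathcal E_J$ such that $\sum_lS_i^\varepsilon(\theta_l,\eta^l)>0$ for every $i\in J$.

\begin{lemma}[Weights or charging]\label{lem:alt}
Let $\varepsilon<\varepsilon'$. If there is no charging family over $\mathcal T$ for $\varepsilon$, then some $\lambda>0$ satisfies $\sum_i\lambda_iS_i^{\varepsilon'}\le0$ on $\mathcal T\times\R^m$.
\end{lemma}
\begin{proof}
For nonempty $J$, the finite sums of the vectors $(S_i^\varepsilon(\theta,\eta))_{i\in J}$, with $(\theta,\eta)\in\mathcal E_J$, form a convex cone disjoint from the open positive orthant. Separation gives a nonzero weight $\lambda^J$, supported in $J$, with $\sum_i\lambda_i^JS_i^\varepsilon\le0$ on $\mathcal E_J$.

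Write $\eta=\eta^\parallel+\eta^\perp$, where $\eta^\perp_i=\PP_{y_i}\eta_i$. Then
\[
S_i^\varepsilon(\theta,\eta)=S_i^\varepsilon(\theta,\eta^\perp)+\langle\PP_{u_i}\dd\Phi_i[\eta^\parallel],\eta_i^\perp\rangle .
\]
The last term is linear in $\eta^\parallel$ and involves no normal component other than $\eta_i^\perp$. Since $S_i^\varepsilon\le0$ on $\mathcal E_{\{i\}}$, this term vanishes identically. The supplies over $\mathcal T$ thus depend only on $(\theta,\eta^\perp)$.

Let $\Xi_J$ be the compact set of $(\theta,\eta)\in\mathcal E_J$ with $\eta=\eta^\perp$ and $\|\eta\|=1$. We show by induction on $|J|$ that some weight with support exactly $J$ makes $\sum_i\lambda_iS_i^{\varepsilon'}$ negative on $\Xi_J$. The set $\Xi_\emptyset$ is empty. For nonempty $J$, let $J':=\{i\in J:\lambda_i^J=0\}$, and let $\lambda'$ be the weight already found for $J'$. On $\Xi_J$,
\[
\sum_i\lambda_i^JS_i^{\varepsilon'}\le-\sum_i\lambda_i^J(\varepsilon_i'-\varepsilon_i)\|\eta_i\|^2\le0 .
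\]
The left side can vanish only on $\Xi_{J'}$, where $\sum_i\lambda_i'S_i^{\varepsilon'}<0$. By compactness, $t\lambda^J+\lambda'$ has the required property for large $t$. The case $J=\{1,\dots,N\}$ and homogeneity prove the lemma.
\end{proof}

\subsection{A Realization Whose Ports Do Not Converge}
An ergodic motion repeatedly passes near all the positions of a charging family over its support. We construct subsystems that accumulate the supply available there.

\begin{proposition}[Sustained port errors]\label{prop:pump}
Let $\mu$ be an ergodic measure of $X$, and suppose that there is a charging family over $\supp\mu$ for the indices $\varepsilon$. Then there is a smooth realization with these indices and without feedthrough in which solutions starting in $\cH$, arbitrarily close to $\cK$, stay in a compact subset of $\cO$ and fail to achieve port convergence.
\end{proposition}
\begin{proof}
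If $\mu$ has an atom, it is the point mass at an equilibrium. In that case, replace $\cB$ by $\cB\times\mathbb S^1$, with unit rotation on the second factor, and replace $\mu$ by its product with normalized arc length. This product is ergodic, and a realization of the enlarged motion also realizes the original one. We may therefore assume that $\mu$ has no atoms.

\emph{Step 1: an output direction with positive mean supplies.} Extend each $\eta^l$ to a smooth function on $\cB$, keeping the components $i\in J$ constant and using $(I-\PP_{y_i})\eta_i^l$ for $i\notin J$. Since $\supp\mu$ has no isolated points, we can move the $\theta_l$ slightly within it to make them distinct, while preserving the strict inequalities. Choose smooth functions $\chi_l$ with disjoint supports near the $\theta_l$ and with $\int\chi_l^2\,\dd\mu=1$. Put
\[
\eta(\theta):=\sum_l\chi_l(\theta)\eta^l(\theta),\qquad s_i^0(\theta):=S_i^\varepsilon(\theta,\eta(\theta))=\sum_l\chi_l(\theta)^2S_i^\varepsilon(\theta,\eta^l(\theta)).
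\]
If the supports are small enough, then $\int s_i^0\,\dd\mu>0$ for $i\in J$. Also, $\PP_{y_i}\eta_i\equiv0$ for $i\notin J$.

\emph{Step 2: storage coefficients.} For $i\in J$ and $T>0$, define the smooth functions
\[
\bar s_i:=\frac1T\int_0^Ts_i^0\circ\vartheta_t\,\dd t,\qquad c_i:=-\frac1T\int_0^T(T-t)\,s_i^0\circ\vartheta_t\,\dd t .
\]
Writing $Xc_i:=\dd c_i[X]$, integration by parts gives $s_i^0-Xc_i=\bar s_i$. By the ergodic theorem, we can fix $T$ with $\int\min_{i\in J}\bar s_i\,\dd\mu>0$. Put $b_i:=R+c_i$. As $R\to\infty$, the functions $R\min_{i\in J}(\bar s_i/b_i)$ converge uniformly to $\min_{i\in J}\bar s_i$. Fix $R$ so large that all $b_i$ are positive and $\int\min_{i\in J}(\bar s_i/b_i)\,\dd\mu>0$. Uniform approximation of $\min_{i\in J}\bar s_i/(2b_i)$ from below gives a smooth $\alpha$ with
\begin{equation}\label{eq:alpha}
\int\alpha\,\dd\mu>0,\qquad s_i^0-Xb_i-2b_i\alpha>0\quad\text{on }\cB,\quad i\in J .
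\end{equation}
For $i\notin J$, put $b_i:=1$.

\emph{Step 3: the subsystems.} Extend $X,\bar y,\eta,b_i,\alpha$ to a tubular neighborhood $\hat\cB$ of $\cB$ by composition with the nearest-point projection. On $\hat\cB\times(-z_0,z_0)$, define
\[
Y_i(\theta,z):=\begin{cases}\bar y_i(\theta)+z\eta_i(\theta),&i\in J,\\ r_{y_i}\bigl(\bar y_i(\theta)+z\eta_i(\theta)\bigr),&i\notin J.\end{cases}
\]
For small $z_0>0$, we have $Y_i\in\mathcal N_{y_i}$ and $\Phi_i(Y)\in\mathcal N_{u_i}$. Moreover, $\partial_zY(\theta,0)=\eta(\theta)$, and all errors vanish at $z=0$. Hence there are smooth $g_i,w_i$ with
\[
e_{y_i}(Y_i)=zg_i(\theta,z),\qquad e_{u_i}(\Phi_i(Y))=zw_i(\theta,z),
\]
and $g_i=0$ for $i\notin J$. The function $s_i:=\langle w_i,g_i\rangle-\varepsilon_i\|g_i\|^2$ equals $s_i^0$ on $\cB\times\{0\}$. By~\eqref{eq:alpha}, after shrinking $\hat\cB$ and $z_0$, there is $\delta>0$ with
\begin{equation}\label{eq:slack}
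s_i-Xb_i-2b_i\alpha\ge\delta\quad\text{on }\hat\cB\times(-z_0,z_0),\quad i\in J .
\end{equation}
Fix $z_1\in(0,z_0)$ and $k_0>z_1^{-2}\max_\cB\alpha$. Let $\Sigma_i$ have its own state $x_i=(\theta,z)\in\hat\cB\times(-z_0,z_0)$, input domain $\mathcal N_{u_i}$, and equations
\begin{equation}\label{eq:sub}
\dot\theta=X(\theta),\qquad \dot z=z(\alpha-k_0z^2)+\frac{\langle e_{u_i}(u_i)-zw_i,\,g_i\rangle}{2b_i},\qquad y_i=Y_i(\theta,z).
\end{equation}
For $i\in J$, take $V_i:=b_iz^2$. For every state and input, direct differentiation and~\eqref{eq:slack} give
\begin{equation}\label{eq:Vdot}
\dot V_i=\sigma_i-z^2\bigl(s_i-Xb_i-2b_i\alpha+2k_0b_iz^2\bigr)\le\sigma_i-\delta z^2 .
\end{equation}
For $i\notin J$, we have $\sigma_i\equiv0$ and take $V_i:=0$. Thus every subsystem satisfies~\eqref{eq:tp}.

\emph{Step 4: the closed loop.} There is no feedthrough, so Assumption~\ref{as:net} holds on the open set $\cO$ where $\Phi_i(y)\in\mathcal N_{u_i}$ for all $i$. Let
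\[
\cH:=\{x_1=\dots=x_N=(\theta,z):\ \theta\in\cB,\ |z|<z_0\},\qquad \cK=\cS:=\cH\cap\{z=0\}.
\]
On $\cH$ we have $e_{u_i}=zw_i$, so $F$ is tangent to $\cH$ and reduces to
\[
\dot\theta=X(\theta),\qquad\dot z=z\bigl(\alpha(\theta)-k_0z^2\bigr).
\]
Since $\cH$ is closed in $\cO$, it is a restriction. Assumption~\ref{as:man} and Definition~\ref{def:real}(i)--(ii) hold by construction. A variation points in the common $z$-direction and satisfies $\frac{\dd}{\dd t}\|\xi\|=\alpha\|\xi\|$. If its linearized output errors vanish, then $g_i(\theta(t),0)=0$, and so $s_i(\theta(t),0)=0$. For $i\in J$, \eqref{eq:slack} then gives $\frac{\dd}{\dd t}(b_i\|\xi\|^2)\le-\delta\|\xi\|^2$. This proves output detectability.

The compact set $\cH\cap\{|z|\le z_1\}$ is forward invariant by the choice of $k_0$. Choose $\theta(0)$ for which the time average of $\alpha$ equals $\int\alpha\,\dd\mu$, and choose any $z(0)\in(0,z_1]$. Integrating $\frac{\dd}{\dd t}\log z=\alpha-k_0z^2$ and using $z\le z_1$ gives
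\[
\liminf_{t\to\infty}\frac1t\int_0^tz(s)^2\,\dd s\ge\frac1{k_0}\int\alpha\,\dd\mu>0 .
\]
Since $V_i$ is bounded along the solution, \eqref{eq:Vdot} shows that $\sigma_i$ has a positive lower time average for $i\in J$. Hence $e(x(t))\not\to0$.
\end{proof}

\subsection{The Exact Criterion}
Combining the construction with Theorem~\ref{thm:main} characterizes the indices that guarantee convergence.

\begin{theorem}[Necessary and sufficient weights]\label{thm:exact}
Fix the targets, the interconnection, a target motion $(\cB,X,\bar y)$, and $\varepsilon\in\R^N_{\ge0}$, and let all $\gamma_i=0$. The following are equivalent.
\begin{enumerate}
\item[(i)] \emph{Weights:} for every $\varepsilon'>\varepsilon$ and every ergodic measure $\mu$ of $X$, there is $\lambda>0$ with $\sum_i\lambda_iS_i^{\varepsilon'}\le0$ on $\supp\mu\times\R^m$.
\item[(ii)] \emph{Exponential convergence:} in every realization with indices greater than $\varepsilon$, all solutions starting in $\cH$ close enough to $\cK$ are forward complete and satisfy an estimate~\eqref{eq:exp} for all $t\ge0$.
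\item[(iii)] \emph{Port convergence:} in every realization with indices greater than $\varepsilon$, the ports converge along every solution that starts in $\cH$ close enough to $\cK$ and stays in a compact subset of $\cO$.
\end{enumerate}
\end{theorem}
\begin{proof}
Assume (i). Consider a realization with indices $\varepsilon'>\varepsilon$, and choose $\varepsilon<\varepsilon''<\varepsilon'$. If $\mu$ is an ergodic measure on $\cK$, then $\pi_*\mu$ is ergodic for $X$ and its support contains $\pi(\supp\mu)$. Let $\lambda>0$ be the weight given by (i) for $\varepsilon''$ and $\pi_*\mu$. By~\eqref{eq:qS},
\[
q_{\lambda,p}(v)\ge\sum_i\lambda_i(\varepsilon_i'-\varepsilon_i'')\|\dd_pe_{y_i}[v]\|^2,\qquad p\in\supp\mu .
\]
Thus (b) of Theorem~\ref{thm:main} holds, and lossless variations decay by output detectability. Condition (a) follows from Definition~\ref{def:real}(ii). Theorem~\ref{thm:main} gives (ii), which implies (iii).

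If (i) fails for $\varepsilon'$ and $\mu$, choose $\varepsilon<\varepsilon''<\varepsilon'$. Lemma~\ref{lem:alt} gives a charging family over $\supp\mu$ for $\varepsilon''$. Proposition~\ref{prop:pump} then shows that (iii) fails.
\end{proof}

For $\varepsilon=0$, the theorem decides when output strictness and detectability suffice on their own, as they do in the classical passivity theorem.

\begin{remark}[Input strictness and restricted outputs]\label{rem:gamma}
Condition (b) of Theorem~\ref{thm:main} is sharp for arbitrary $\gamma_i$ in a weaker sense. Let $F$, $h$, $\cH$, and $\cK=\cS$ be smooth, and suppose that some ergodic measure admits no nonzero weight satisfying (b). Use the target motion $(\cK,F,h)$, and include the $\gamma_i$-terms in $S_i^\varepsilon$ and $s_i$. Separation gives a charging family with $J=\{1,\dots,N\}$ and directions $\dd_{p_l}h[v_l]$, $v_l\in E_{p_l}$. Extend these by $p\mapsto\dd_ph[\PP_{E_p}v_l]$ in Step~1 of Proposition~\ref{prop:pump}. In Step~3, drop the last term of $\dot z$, and make $V_i>0$ an additional state governed by the equality in~\eqref{eq:Vdot}. The diagonal with $V_i=1+b_iz^2$ is a restriction on which (a) holds for all weights, and its linearized outputs lie in $\dd_ph[E_p]$. As in Step~4, variations with zero linearized port errors decay, but port convergence fails. These storages do not vanish on $\{z=0\}$, so such networks lie outside Definition~\ref{def:real}.
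\end{remark}

For the loop~\eqref{eq:loop}, the criterion reduces to a single number. Define matrix functions on $\cB$ by
\[
A_1:=\Gamma\PP_{u_1}\PP_{y_1},\qquad A_2:=\PP_{y_2}\PP_{u_2}\Gamma .
\]
If $A_1=\PP_{y_2}A_1$ and $A_2=A_2\PP_{y_1}$ on the support of every ergodic measure of $X$, put
\begin{equation}\label{eq:thr}
\varepsilon_*:=\frac12\,\sup_{\mu\ \mathrm{ergodic}}\ \inf_{\tau>0}\ \max_{\supp\mu}\ \|\tau A_2-\tau^{-1}A_1\| .
\end{equation}
Otherwise, put $\varepsilon_*:=\infty$.

\begin{corollary}[The strictness threshold]\label{cor:thr}
Consider the loop~\eqref{eq:loop}, a target motion, and indices $\varepsilon_1,\varepsilon_2>0$, $\gamma_1=\gamma_2=0$.
\begin{enumerate}
\item[(i)] \emph{Above the threshold:} if $\sqrt{\varepsilon_1\varepsilon_2}>\varepsilon_*$, every realization converges locally exponentially, as in Theorem~\ref{thm:exact}(ii).
\item[(ii)] \emph{Below the threshold:} if $\sqrt{\varepsilon_1\varepsilon_2}<\varepsilon_*$, some smooth realization has compactly confined solutions, starting arbitrarily close to $\cK$, whose ports do not converge.
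\end{enumerate}
\end{corollary}
\begin{proof}
Normalize a positive weight to $(\tau^{-1},\tau)$ and put $D_\tau:=\tau A_2-\tau^{-1}A_1$. Then
\[
\tau^{-1}S_1^\varepsilon+\tau S_2^\varepsilon=\langle\eta_2,D_\tau\eta_1\rangle-\tau^{-1}\varepsilon_1\|\PP_{y_1}\eta_1\|^2-\tau\varepsilon_2\|\PP_{y_2}\eta_2\|^2 .
\]
This is nonpositive for all $\eta$ if and only if $D_\tau=D_\tau\PP_{y_1}=\PP_{y_2}D_\tau$ and $\|D_\tau\|\le2\sqrt{\varepsilon_1\varepsilon_2}$. The two identities are equivalent to those preceding~\eqref{eq:thr}. Consequently, Theorem~\ref{thm:exact}(i) holds for indices $\varepsilon^0\ge0$ exactly when $\sqrt{\varepsilon_1^0\varepsilon_2^0}\ge\varepsilon_*$. For (i), take $\varepsilon^0$ slightly smaller than $\varepsilon$. For (ii), take $\varepsilon^0=\varepsilon$ and note that a realization remains one when its indices are decreased.
\end{proof}

\begin{corollary}[Hypersurface targets]\label{cor:hyp}
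In~\eqref{eq:loop}, let $\Gamma$ be invertible, let $\cM_{y_1},\cM_{y_2}$ be hypersurfaces with local unit normals $\nu_1,\nu_2$, and let $\cM_{u_2}=\Gamma\cM_{y_1}$ and $\cM_{u_1}=-\Gamma^\top\cM_{y_2}$. Along a target motion, put
\[
a_1:=\|\Gamma^{-\top}\nu_1\|^2,\qquad a_2:=\|\Gamma^{-1}\nu_2\|^2,\qquad c:=\langle\nu_2,\Gamma^{-\top}\nu_1\rangle .
\]
Then
\begin{equation}\label{eq:hyp}
\varepsilon_*=\frac12\,\sup_{\mu\ \mathrm{ergodic}}\ \inf_{\tau>0}\ \max_{\supp\mu}\ |c|\,\Bigl|\frac\tau{a_1}-\frac1{\tau a_2}\Bigr| .
\end{equation}
In particular, $\varepsilon_*=0$ if and only if $a_1/a_2$ is constant on $\supp\mu\cap\{c\ne0\}$ for every ergodic $\mu$. This holds whenever every orbit of $X$ converges to an equilibrium.
\end{corollary}
\begin{proof}
The normals of $\cM_{u_2}$ and $\cM_{u_1}$ are spanned by $\Gamma^{-\top}\nu_1$ and $\Gamma^{-1}\nu_2$. Hence $A_2=(c/a_1)\nu_2\nu_1^\top$ and $A_1=(c/a_2)\nu_2\nu_1^\top$, which gives~\eqref{eq:hyp}. Unless $c$ vanishes on $\supp\mu$, the maximum tends to infinity as $\tau\to0$ or $\tau\to\infty$, so the infimum is attained. It is zero exactly when some $\tau$ satisfies $\tau^2=a_1/a_2$ on $\supp\mu\cap\{c\ne0\}$. If all orbits converge to equilibria, the ergodic theorem shows that every ergodic measure is a point mass.
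\end{proof}

\section{Case Study: Oscillators With an Anisotropic Channel}\label{sec:case}
We fix the targets, the channel, and the transverse dynamics, and vary only the motion along the targets.

\subsection{Model and Transversal Passivity}
Consider~\eqref{eq:loop} with $\Gamma=\operatorname{diag}(\kappa,1)$, $\kappa>1$. Both output targets are the unit circle, and both input targets are the ellipse $\Gamma\mathbb S^1$. Write $y_i=(1+z_i)\nu_i$ with $\nu_i=(\cos\theta_i,\sin\theta_i)$. The subsystems are variants of the oscillator in~\cite[Example~1]{YZ} with integral action. They have states $(y_i,\zeta_i)$ and equations
\[
\dot\theta_i=X_i(\theta_i,u_i),\qquad \dot z_i=-\varepsilon z_i-\zeta_i+\langle e_{u_i}(u_i),\nu_i\rangle,\qquad \dot\zeta_i=z_i ,
\]
where $\varepsilon>0$. Each input determines the phase of the other oscillator, so every smooth vector field $X$ on the torus can occur. The storages $V_i=\frac12(z_i^2+\zeta_i^2)$ satisfy $\dot V_i=\sigma_i$ with $\varepsilon_i=\varepsilon$ and $\gamma_i=0$.

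Take $\cH=\cO$ and the torus $\cK=\cS=\{z=\zeta=0\}$. All port errors vanish when $z=0$. A linearized solution with zero $z$-component therefore has zero $\zeta$-component, so output detectability holds and the network is a realization. The $\zeta$-directions are normal to $\cK$ and invisible at the ports. Thus the obstruction of~\cite[Proposition~7]{YZ} is present for every $\varepsilon$.

\subsection{Failure of Constant Weights}
In the notation of Corollary~\ref{cor:hyp},
\[
\dot V_1=-\frac c{a_2}z_1z_2-\varepsilon z_1^2+O(\|z\|^3),\qquad \dot V_2=\frac c{a_1}z_1z_2-\varepsilon z_2^2+O(\|z\|^3).
\]
Evaluation at $(\theta_1,\theta_2)=(0,\pi/4)$ shows that
\[
\varepsilon_0:=\frac12\max_{\theta_1,\theta_2}|c|\,\Bigl|\frac1{a_1}-\frac1{a_2}\Bigr|\ \ge\ \frac{\kappa(\kappa^2-1)}{2\sqrt2\,(\kappa^2+1)} .
\]
Exchanging the phases preserves $c$ and exchanges $a_1$ and $a_2$. The two corresponding values of $\tau/a_1-1/(\tau a_2)$ differ by $(\tau+\tau^{-1})(1/a_1-1/a_2)$. It follows that
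\begin{equation}\label{eq:const}
\min_{\tau>0}\ \max_{\theta_1,\theta_2}|c|\,\Bigl|\frac\tau{a_1}-\frac1{\tau a_2}\Bigr|=2\varepsilon_0 ,
\end{equation}
with the minimum attained at $\tau=1$.

Let $\varepsilon<\varepsilon_0$. For every nonzero weight, $\dot V_\lambda>0$ at suitable phases and arbitrarily small $z$, regardless of $\zeta$. This follows from~\eqref{eq:const} for positive weights, and from $c\not\equiv0$ for a weight with a zero entry.

Nonlinear scalings of the storages fail too. Let $\Psi$ be $C^1$ on the open quadrant, with nonnegative and nowhere vanishing gradient. Given any $v_1,v_2>0$, take $\lambda=\nabla\Psi(v_1,v_2)$, choose the phases and a small $z$ as above, and choose $\zeta$ so that $V_i=v_i$. Then $\Psi(V_1,V_2)$ increases at this state. Hence no such function is nonincreasing on a neighborhood of $\cK$.

\subsection{Three Motions Along the Targets}
Table~\ref{tab:case} lists the thresholds. In the first motion, every orbit converges to an equilibrium. In the second, $\Delta:=\theta_2-\theta_1$ satisfies $\dot\Delta=-2\sin\Delta$, so the ergodic measures are carried by the sets $\nu_2=\pm\nu_1$, on which $a_1=a_2$. The third is uniquely ergodic with full support, so~\eqref{eq:hyp} and~\eqref{eq:const} give $\varepsilon_*=\varepsilon_0$.

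\begin{table}[h]
\centering
\caption{Strictness thresholds for the oscillator loop. Constant weights on $\cK$ require $\varepsilon\ge\varepsilon_0$ in every row.}
\label{tab:case}
\begin{tabular}{@{}llc@{}}
\toprule
Motion & Supports of ergodic measures & $\varepsilon_*$\\
\midrule
$\dot\theta_i=\sin^2(4\theta_i)$ & single equilibria & $0$\\
$\dot\theta_i=1+\sin(\theta_j-\theta_i)$, $j\ne i$ & two periodic orbits & $0$\\
$\dot\theta_1=1$, $\dot\theta_2=\sqrt2$ & the whole torus & $\varepsilon_0$\\
\bottomrule
\end{tabular}
\end{table}

For the first two motions, the torus is locally exponentially stable for all $\varepsilon>0$ and $\kappa>1$, although $\varepsilon_0\to\infty$ as $\kappa\to\infty$. For the third, it is locally exponentially stable when $\varepsilon>\varepsilon_0$. When $\varepsilon<\varepsilon_0$, some realization of the third motion with the same indices has nonconvergent ports. The oscillators above may still converge in that range, but their indices and target motion cannot certify it.

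\section{Conclusion}\label{sec:concl}
Near a compact invariant feasible manifold on which $C^2$ storages vanish, exponential port convergence follows from detectability and one semidefinite weighting for each ergodic measure. No margin or separate confinement argument is needed. For output-strict subsystems, positive weights of this kind are also necessary for a guarantee over all realizations of a given motion, up to an arbitrarily small increase of the indices.

The results are local, and the convergence rates are not explicit. We have not decided the case $\sqrt{\varepsilon_1\varepsilon_2}=\varepsilon_*$, or the converse for input-strict subsystems whose storages vanish on the invariant manifold.

\begin{thebibliography}{99}
\bibitem{YZ} F.-Y. Yue and D. Zelazo, ``Transversal passivity: Dissipation relative to input and output manifolds,'' arXiv:2611.06251, 2026.
\bibitem{YZ2} F.-Y. Yue and D. Zelazo, ``Transversal passivity and equilibrium forces in formation control,'' arXiv:2611.15690, 2026.
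\bibitem{MH} P. J. Moylan and D. J. Hill, ``Stability criteria for large-scale systems,'' \emph{IEEE Trans. Autom. Control}, vol. 23, 1978.
\bibitem{Ito} H. Ito, ``State-dependent scaling problems and stability of interconnected iISS and ISS systems,'' \emph{IEEE Trans. Autom. Control}, vol. 51, 2006.
\bibitem{And} B. D. O. Anderson and J. B. Moore, ``Detectability and stabilizability of time-varying discrete-time linear systems,'' \emph{SIAM J. Control Optim.}, vol. 19, 1981.
\bibitem{EM} M. I. El-Hawwary and M. Maggiore, ``Reduction principles and the stabilization of closed sets for passive systems,'' \emph{IEEE Trans. Autom. Control}, vol. 55, 2010.
\bibitem{AJP} V. Andrieu, B. Jayawardhana, and L. Praly, ``Transverse exponential stability and applications,'' \emph{IEEE Trans. Autom. Control}, vol. 61, 2016.
\bibitem{ABS} P. Ashwin, J. Buescu, and I. Stewart, ``From attractor to chaotic saddle: A tale of transverse instability,'' \emph{Nonlinearity}, vol. 9, 1996.
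\bibitem{Sch} S. J. Schreiber, ``On growth rates of subadditive functions for semiflows,'' \emph{J. Differential Equations}, vol. 148, 1998.
\bibitem{SS} R. Sturman and J. Stark, ``Semi-uniform ergodic theorems and applications to forced systems,'' \emph{Nonlinearity}, vol. 13, 2000.
\bibitem{GH} B. M. Garay and J. Hofbauer, ``Robust permanence for ecological differential equations, minimax, and discretizations,'' \emph{SIAM J. Math. Anal.}, vol. 34, 2003.
\bibitem{MT} A. Megretski and S. Treil, ``Power distribution inequalities in optimization and robustness of uncertain systems,'' \emph{J. Math. Systems Estim. Control}, vol. 3, 1993.
\bibitem{KS} S. Z. Khong and A. van der Schaft, ``On the converse of the passivity and small-gain theorems for input--output maps,'' \emph{Automatica}, vol. 97, 2018.
\bibitem{KK} S. Z. Khong and C.-Y. Kao, ``Converse theorems for integral quadratic constraints,'' arXiv:1905.10600, 2019.
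\bibitem{LS} G. Leobacher and A. Steinicke, ``Existence, uniqueness and regularity of the projection onto differentiable manifolds,'' \emph{Ann. Global Anal. Geom.}, vol. 60, 2021.
\bibitem{Wal} P. Walters, \emph{An Introduction to Ergodic Theory}. Springer, 1982.
\bibitem{Ben} M. Bena\"im, ``Dynamics of stochastic approximation algorithms,'' in \emph{S\'eminaire de Probabilit\'es XXXIII}, Lecture Notes in Math., vol. 1709. Springer, 1999.
\bibitem{Atk} G. Atkinson, ``Recurrence of co-cycles and random walks,'' \emph{J. London Math. Soc. (2)}, vol. 13, 1976.
\end{thebibliography}

\end{document}
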